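# Cumulative Cycle Detection without Monotonicity: Positive Symbolic Algorithms Need $n^{3/2-o(1)}$ Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cumulative NDFS algorithm finds all parameter valuations that admit an accepting run in a linear number of steps. It relies on monotonicity: the valuation sets of symbolic states never grow along a run. This property can be lost when states that differ only in their valuation sets are merged. We determine the cost of losing it for positive symbolic algorithms, which use union, intersection, images, projection to valuations and arbitrary tests, but no general set difference. On automata with $n$ states, such algorithms need $n^{3/2-o(1)}$ operations in the worst case, although reachability needs only $O(n)$. The hard instance has one clock and $n^2$ Boolean parameters. We also give a positive algorithm with $O(n^{3/2}\sqrt{\log n})$ operations for any number of valuations, which improves on the quadratic Emerson–Lei iteration.

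## 1 Introduction

Automata-based model checking reduces the verification of an LTL property to the search for a reachable accepting cycle in a Büchi automaton. For a single finite system, this search is asymptotically no more expensive than reachability.

Parametric timed automata [3] describe families of systems whose timing constants are not yet fixed. Parameter synthesis asks which valuations of the constants satisfy the property. Bounded integer valuations can be enumerated, but their number is exponential in the number of parameters. Symbolic methods therefore process sets of valuations at once.

Bezděk, Beneš, Barnat and Černá [7] build a finite automaton whose states carry such sets, and search it with their Cumulative NDFS algorithm. The sets only shrink along transitions, so all states of a cycle carry the same set, and one nested search serves all valuations. The price is that one location and clock matrix may be stored many times with different sets. It is natural to merge these copies and to ask whether a linear search is still possible.

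**Related Work.** The cumulative search was extended with subsumption in [16], and merging of parametric zones is studied in [4]. Graphs whose transitions carry sets of valuations, or colours, also arise in systems biology [5] and product lines [11].

For a single graph with $n$ states, the Emerson–Lei iteration [12] uses $O(n^2)$ symbolic steps. This was improved to $O(n\log n)$ in [8] and to $O(n)$ by the component algorithm of [14]. A matching linear lower bound is proved in [9]. The faster algorithms use set difference and choose pivots adaptively. The coloured version in [6] takes $O(Nn\log n)$ steps for $N$ colours, while the Emerson–Lei iteration stays quadratic for every $N$. For positive algorithms, we know of no earlier superlinear lower bound on symbolic steps, and no subquadratic upper bound independent of $N$.

Our lower bound builds on the approximation method [17, 1] with robust sunflowers [18]. One step uses a waiting-time argument like Eppstein's [13]. Our algorithm borrows the separate treatment of small and large terminal components from explicit algorithms such as [10].

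**Contribution.** Consider automata with $n$ states and accepting set $F$, where $1\le|F|\le n/2$. We prove that the worst-case number of operations of the best positive symbolic algorithm is
$$n^{1\pm o(1)}\cdot\min(|F|,\sqrt n).$$
Within this class, the linear bound of Cumulative NDFS thus cannot be extended to merged automata. Up to $\sqrt n$ accepting states, a separate search from each of them is essentially optimal. Beyond that point a new algorithm does better. The lower bound counts operations rather than time. It uses exponentially many valuations, which we show to be necessary.

**Outline.** Section 2 defines the model. Section 3 presents the lower bound and Section 4 the algorithm. Section 5 concludes. The two main proofs are in the appendices.

## 2 Preliminaries and Problem Statement

Let $\mathit{Val}$ be a finite set of parameter valuations.

**Definition 2.1 (CBA).** A *coloured Büchi automaton* consists of a set $Q$ of $n$ states, an initial state $q_0$, a set $F\subseteq Q$ of accepting states, and a relation $E_v\subseteq Q\times Q$ for each $v\in\mathit{Val}$. We write $\mathit{Acc}$ for the set of $v$ such that $(Q,E_v)$ has a cycle through $F$ reachable from $q_0$.

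A *coloured set* is a subset of $Q\times\mathit{Val}$. We identify $U\subseteq Q$ with the *constant* $U\times\mathit{Val}$, and define
$$\begin{aligned}
\mathrm{Pre}(X)&=\{(x,v)\mid \exists y:\ (x,y)\in E_v,\ (y,v)\in X\},\\
\mathrm{Post}(X)&=\{(x,v)\mid \exists y:\ (y,x)\in E_v,\ (y,v)\in X\},\\
\mathrm{Col}(X)&=Q\times\{v\mid \exists y:\ (y,v)\in X\}.
\end{aligned}$$

**Definition 2.2 (Positive program).** A *positive program* is a sequence of instructions. Each is a constant, or applies $\cup$, $\cap$, Pre, Post or Col to earlier results. The program *solves* a CBA if its last result $X$ satisfies $\mathrm{Col}(X)=Q\times\mathit{Acc}$.

These operations on coloured sets are taken from [6]. The program may depend on the CBA. A lower bound on its length therefore also holds for algorithms with arbitrary tests and control flow, since an execution on a fixed input is a program.

Cumulative pruning is covered as well. Suppose a program removes valuations already found, by instructions $X\setminus Y$ with $Y\subseteq Q\times\mathit{Acc}$. Replace each of them by $X$. Nothing changes for $v\notin\mathit{Acc}$, and all sets can only grow for $v\in\mathit{Acc}$. The program remains correct.

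A CBA is *monotone* if its states carry sets $C(x)\subseteq\mathit{Val}$, with $C(q_0)=\mathit{Val}$, such that each transition $(x,y)$ is present exactly for the valuations in $C(y)$, and $C(y)\subseteq C(x)$. The automata of [7] have this form after a common initial state is added. Let $R$ be the coloured set reachable from $q_0$, and let $U$ contain the accepting states that lie on a cycle. Then $R\cap U$ solves a monotone CBA in $O(n)$ instructions.

**Example 2.3.** Take a parametric timed Büchi automaton with locations $Q$, accepting locations $F$ and one clock $\xi$. For all $x,y\in Q$, add a parameter $p_{xy}\in\{0,1\}$ and a transition from $x$ to $y$ with guard $1\le\xi\le p_{xy}$ that resets $\xi$. There are no Zeno runs, and every symbolic state has the zone $\xi\ge0$. Merging the symbolic states of each location gives a CBA $\mathcal U(Q,F)$ in which every graph on $Q$ occurs as some $E_v$.

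**Problem Formulation.** Given $n$ and $|F|$, determine the worst-case length of a shortest positive program that solves a CBA of this size.

## 3 Lower Bound

**Theorem 3.1.** Let $\varepsilon>0$ and let $n=|Q|$ be sufficiently large. If $1\le|F|\le n/2$ and $q_0\notin F$, then every positive program that solves $\mathcal U(Q,F)$ has length at least $n^{1-\varepsilon}\min(|F|,\sqrt n)$.

The full proof is in Appendix A. It compares a long accepting cycle with a random graph in which the states have ranks and no transition decreases the rank. Each instruction is approximated by short lists of sufficient conditions on the ranks. We then choose the cycle so that no condition follows any of its states all the way round. The program cannot tell that this cycle closes.

The cycle has to depend on the program, because any small family of cycles is easy to recognise. The following argument uses the hitting-set idea of [19].

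**Proposition 3.2.** Every CBA with $n\ge2$ states and $N\ge2$ valuations is solved by a positive program of length $O(n\log n\log N)$.

*Proof.* Fix a simple reachable accepting cycle for each $v\in\mathit{Acc}$. For each power of two $\ell\le n$, greedy selection gives $O((n/\ell)\log N)$ states that meet all the fixed cycles with length in $[\ell,2\ell)$. For each such state $u$, compute
$$F\cap\bigcup_{1\le i\le2\ell}\mathrm{Post}^i(\{u\}\cap R)\cap\bigcup_{0\le i\le2\ell}\mathrm{Pre}^i(\{u\})$$
in $O(\ell)$ instructions. Return the union of these sets. ∎

## 4 Parameter Synthesis Algorithm

One round of the Emerson–Lei iteration costs $O(n)$ instructions and removes the terminal strongly connected components that have no accepting cycle. This is wasteful when those components are small. We remove small components by counting the hash values visible from each state. Short accepting cycles are found separately.

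Let $b$ be a power of two with $b=\Theta(\sqrt{n/\log n})$, and let $d=2\lceil\log_2n\rceil$. For each power of two $s\le b$ we use functions $h_{s,1},\dots,h_{s,d}:Q\to\{1,\dots,16s\}$ with the following property.

**(H)** On every set of $2s$ states, some $h_{s,i}$ takes more than $s$ values.

In Algorithm 1 all sets are coloured, and paths are taken for each valuation separately.

```
Algorithm 1: Synthesise
  R ← states reachable from q0
  Found ← union of Col({f} ∩ R ∩ Post^i({f})) over f ∈ F, 1 ≤ i ≤ 2b
  Z ← R
  for j = 1, …, 2n do
      foreach power of two s ≤ b dividing j do Z ← Wide(s, Z)
      if b divides j then Z ← Fair(Z)
  return Found ∪ Col(Z)

Procedure Wide(s, Z)
  foreach i ≤ d and u ≤ 16s do
      Y[i,u] ← states with a path of length < 2s inside Z
               to a state y with h_{s,i}(y) = u
  return states that, for some i, lie in more than s of the sets Y[i,u]

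Procedure Fair(Z)
  return states with a non-empty path inside Z to F
```

**Theorem 4.1.** Uniformly random functions satisfy (H) with probability $1-O(n^{-2})$. Under (H), Algorithm 1 is a positive program of length $O(n^{3/2}\sqrt{\log n})$ that solves every CBA with the given $Q$, $q_0$ and $F$.

The proof is in Appendix B. One search from each accepting state gives another program, of length $O(n|F|)$. Together with Theorem 3.1, this answers our problem.

**Corollary 4.2.** For $1\le|F|\le n/2$, the worst-case length of a shortest positive program is $n^{1\pm o(1)}\min(|F|,\sqrt n)$.

## 5 Conclusion and Future Work

We have shown that, for positive symbolic algorithms, the monotonicity behind Cumulative NDFS is worth a factor of $n^{1/2\pm o(1)}$ in the worst case. Without it, liveness is polynomially more expensive than reachability, but cheaper than the Emerson–Lei bound.

Our lower bound does not cover general set difference or operations on binary relations over states. It also leaves open the best dependence on the number of valuations in Proposition 3.2. Finally, Theorem 4.1 gives monotone Boolean circuits of size $n^{5/2+o(1)}$ for Büchi non-emptiness on subgraphs of a bounded-degree graph. We do not know whether that exponent is optimal.

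## A Proof of Theorem 3.1

We use two standard facts. In both, each event $A_i$ depends on some of a family of independent variables, and $i\sim j$ means that $i\ne j$ and the two events share a variable.

- *Suen's inequality* [15, Theorem 3]. Put $\mu=\sum_i\Pr[A_i]$, $\Delta=\sum_{i\sim j}\Pr[A_i\cap A_j]$ and $\delta=\max_i\sum_{j\sim i}\Pr[A_j]$. The probability that no event occurs is at most $\exp(-\min(\mu^2/8\Delta,\ \mu/6\delta,\ \mu/2))$.
- *The local lemma* [2, Lemma 5.1.1]. Suppose that $x_i\in[0,1)$ and $\Pr[A_i]\le x_i\prod_{j\sim i}(1-x_j)$ for all $i$. The probability that no event occurs is at least $\prod_i(1-x_i)$.

### A.1 Normal programs

A program acts on each valuation separately. We therefore let it act on a single graph $G$, and write $g(G)$ for the set of states computed by instruction $g$. The program *accepts* $G$ if its last result is non-empty. We call the Pre and Post instructions *moves*. A program is *normal* if it ends with Col and no argument of Col ever contains an isolated state.

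**Proposition A.1.** Let $0<\eta<1/4$, let $n$ be sufficiently large, and let $1\le K\le\sqrt n$. Let $V$ consist of $n$ non-accepting states, called *plain*, and $K$ accepting states. Consider a normal program over $V$ with at most $n^3$ instructions, of which at most $T=Kn^{1-3\eta}$ are moves or Col. Suppose it accepts every graph that consists of one simple accepting cycle and isolated states. Then it accepts some graph without an accepting cycle.

We prove this in Sections A.2–A.5. Put $k=\lceil6/\eta\rceil$ and $\beta=\lceil\log^2n\rceil$. Implicit constants may depend on $\eta$.

### A.2 Ranks and terms

Choose independent *ranks* $\rho(x)$. The rank is uniform in $\{1,\dots,4K\}$ for plain $x$, and uniform in $\{1,\dots,4K\}+\frac12$ for accepting $x$. The graph $H_\rho$ has an edge $(x,y)$ whenever $\rho(x)\le\rho(y)$ and $x,y$ are not both accepting. Ranks are constant on cycles, so $H_\rho$ has no accepting cycle.

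For a *level* $c\in\{1,\dots,K\}$, let $I_c=[c,\,4K+1-c]$. These intervals shrink as $c$ grows.

A *term* is a pair $t=(s,D)$ of sequences of states, its *letters*. All letters are distinct and at most one is accepting. We call $s$ the *chain* and $D$ the *loose part*. The chain also contains one marker $*$, unless the term is *unmarked*. A marked term is *suitable* for $x$ if $x$ is plain, or if the accepting letter of the chain, when there is one, directly follows $*$.

The term *holds at* $(x,c)$ if, reading $*$ as $x$, all its ranks lie in $I_c$ and the ranks along the chain are non-decreasing. For unmarked terms $x$ is irrelevant.

A marked term $t'$ is a *subterm* of a marked term $t$ if its chain is a subsequence of the chain of $t$ and its loose letters are letters of $t$. If $t$ holds, so does $t'$. For a chain letter $y$, let $t^y$ be obtained by moving or inserting $*$ directly before $y$. If $t$ holds at $(x,c)$, then $t^y$ holds at $(y,c)$.

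### A.3 Approximation of instructions

In program order, we give each instruction *lists* of *entries* $(t,c)$. The construction does not depend on $\rho$.

- A constant, union or intersection has one list for each $x\in V$.
- A move has one list shared by all plain $x$, and one shared by all accepting $x$.
- A Col instruction has a single list of unmarked terms. Here a chain of one letter is always transferred to the loose part, which does not change when the term holds.

An instruction other than Col *offers* $t$ at $(x,c)$ if $(t,c)$ is in its list for $x$ and $t$ has at most $k$ letters. A Col instruction offers $(*,D)$ at every $(x,c)$ if $|D|\le k$ and the term with empty chain and loose part $D$ is listed at level $c$.

The *candidates* at level $c$ are the following terms $t$ with at most $2k$ letters. In a list for $x$ they must also be suitable for $x$.

- For a constant $U$: the term $(*,\emptyset)$, if $x\in U$.
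- For $h\cup h'$ (for $h\cap h'$): one (each) of $h,h'$ offers a subterm of $t$ at $(x,c)$.
- For $\mathrm{Pre}(h)$ (for $\mathrm{Post}(h)$): some chain letter $y$ comes after (before) $*$, the states $x,y$ are not both accepting, and $h$ offers a subterm of $t^y$ at $(y,c)$.
- For $\mathrm{Col}(h)$: for some chain letter $y$, the instruction $h$ offers a subterm of $t^y$ at $(y,c)$.

The places of the letters in a term are its *slots*. The *shape* of a term records the two lengths and the places of $*$ and of the accepting letter. There are $O(1)$ shapes. An *end* is a slot that is the first or last symbol of the chain. Chain slots have weight $\beta K$ and loose slots have weight $\beta$. For a set $J$ of slots, $\omega(J)$ is the product of their weights, with $\omega(\emptyset)=1$.

A *link* of a list is given by a shape, a non-empty set $J$ of slots, and letters for the other slots. Its entries are the listed entries of that shape with those letters. Its *core* is the term obtained by deleting the slots in $J$. The link is *full at level $c$* in any of the following cases.

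- **(F1)** It has $\omega(J)$ entries at level $c$.
- **(F2)** $J$ contains an end $z$, no other chain slot in $J$ is accepting, and the link has at least $\omega(J)$ entries at levels below $c$.
- **(F3)** The shape is unmarked with a non-empty chain, $J$ contains all chain slots, and the link has $\omega(J)/K$ entries in total.

We process the levels in increasing order, and the candidates of a level one at a time. If the current term is already listed at this level, we are done with it. Otherwise, if it matches a full link, we replace it by the core and repeat. If it matches no full link, we list it. Thus every candidate can be turned into a listed term by deleting letters, apart from the transfer in Col lists.

**Lemma A.2.** Every link satisfies the following.

1. It has at most $\omega(J)$ entries at each level, and fewer if $J$ contains an accepting chain slot.
2. If $J$ contains an end, it has at most $2\omega(J)$ entries in total.
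3. If its shape and $J$ are as in (F3), it has at most $\omega(J)/K$ entries in total.

*Proof.* Nothing is added to a full link. This gives item 3 and the first bound in item 1. An accepting chain slot $j$ has only $K$ possible letters, and $K\omega(J\setminus\{j\})<\omega(J)$, which completes item 1.

Suppose $J$ is as in (F2). The last level with an entry contributes at most $\omega(J)$ entries, and all earlier levels together contribute fewer. In the remaining case of item 2, fix the letter of the other, accepting chain slot and sum over its $K$ values. ∎

An entry $(t,c)$ of $g$ is *sound* if $x\in g(H_\rho)$ whenever $t$ holds at $(x,c)$ and the list is the one for $x$. For Col this is required of every $x$.

**Lemma A.3.** With probability $1-o(1)$, all entries are sound.

*Proof.* We show that, with probability $1-o(1)$, every link has the following property for every level $c$ at which it is full. If its core holds at $(x,c)$, then $t$ holds at $(x,c')$ for one of the entries $(t,c')$ that made it full.

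This suffices. Candidates are sound by their definition when the earlier lists are sound. The property makes cores sound, by induction on the order of listing.

*Cases (F1) and (F2).* Fix possible ranks for the chain symbols of the core, including $*$, that are non-decreasing and lie in $I_c$. Give the slots in $J$ the following *targets*.

- A loose slot gets a fixed set of $2K$ of its possible ranks within $I_K$.
- In case (F2), for an entry at level $c'<c$, the slot $z$ gets its smallest possible rank in $I_{c'}$ if it is first in the chain, and its largest otherwise.
- Every other chain slot in $J$ is plain, by (F2) or Lemma A.2(1). It gets the rank of the nearest preceding symbol of the core, rounded up, or $c$ if there is none.

Rounding up preserves the order, because suitability excludes a slot between two symbols of half-integer rank. The target of $z$ is at most $c$ or at least $4K+1-c$, as required. Hence, if the core holds with the fixed ranks, an entry holds at its own level once its letters in $J$ meet their targets.

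Let $A_i$ be the event that the letters of entry $i$ in $J$ meet their targets. The probability is $1/(4K)$ for a chain slot and $1/2$ for a loose slot. Let $p(J)$ denote the product of these probabilities. For each slot, weight times probability is at least $\beta/4$. So $\mu\ge\omega(J)p(J)\ge\beta/4$.

At most $2\omega(J)/\beta$ entries have a given letter in a given slot of $J$. In case (F1) this follows from Lemma A.2(1). In case (F2) it follows from item 2 for slots other than $z$, and from item 1 summed over the $K$ levels for $z$. Thus $\delta=O(\mu/\beta)$.

To bound $\Delta$, fix the ranks of the letters of entry $i$ in $J$. Consider the entries that use these letters in exactly the slots of a non-empty $J'\subseteq J$, in one of the $O(1)$ possible arrangements. At most $2\omega(J\setminus J')$ of them can still meet their targets:

- In case (F1), use item 1.
- In case (F2) with $z\notin J'$, use item 2.
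- In case (F2) with $z\in J'$, the known rank determines the level, and item 1 applies.

Each such entry succeeds with probability $p(J\setminus J')$. The expected number of successful neighbours of $i$ is therefore $O(\mu/\beta)$, and $\Delta=O(\mu^2/\beta)$. By Suen's inequality, all $A_i$ fail with probability $e^{-\Omega(\beta)}$.

*Case (F3).* The chain has at least two letters, and hence two ends. By items 2 and 3, a given letter occupies a given slot of $J$ in at most a $2/\beta$ fraction of the entries. We can thus greedily choose $\Omega(\beta)$ entries whose letters in $J$ are pairwise disjoint.

For each of them, these letters have ranks in $I_K$, non-decreasing along the chain, with probability at least $2^{-2k}/(2k)!$. To see this, take the assignments whose integer parts lie in $\{K+1,\dots,3K\}$ and are non-decreasing along the chain. Then add one to the ranks of the chain letters after the accepting one. The events are independent, so all fail with probability $e^{-\Omega(\beta)}$.

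There are polynomially many links, levels and fixed rank vectors. A union bound completes the proof. ∎

### A.4 Choice of the cycle

Fix a level $c$ and an accepting state $f$. A term is *relevant* if it is listed at level $c$ and has no accepting letter other than $f$. Let $a(t)$ be the number of plain chain letters of $t$. We define two sets of pairs $(g,t)$ with $t$ relevant.

- In $\mathcal M$, the instruction $g$ is a move, $t$ is in its list for plain states, and the chain of $t$ contains a letter.
- In $\mathcal E$, the instruction $g$ is a Col, and $t$ is in its list and has a non-empty chain.

**Lemma A.4.** For some $c$ and $f$,
$$\Lambda:=\sum_{(g,t)\in\mathcal M}K^{1-a(t)}+\sum_{(g,t)\in\mathcal E}K^{2-a(t)}\le Kn^{1-3\eta+o(1)}.$$

*Proof.* Choose $c$ and $f$ uniformly. Fix an instruction and a shape with $a$ plain and $e\in\{0,1\}$ accepting chain slots, where $a+e\ge1$. Apply Lemma A.2 with $J$ the set of all slots. The shape has at most $2\beta^{2k}K^{a+e}$ entries for a move, and at most $\beta^{2k}K^{a+e-1}$ for Col. Each entry is counted with probability at most $K^{-1-e}$. The expectation of $\Lambda$ is therefore $O(T\beta^{2k})$. ∎

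Keep these $c$ and $f$, and let $w=\lfloor n^{1/2-\eta}\rfloor$. Consider a word of $w$ *blocks*, indexed modulo $w$, each with $w$ plain letters. A term *lies in* a set of blocks if all its plain chain letters occur there.

A position is *repeated* if its letter occurs earlier in the word. Consider a position in block $b$ with letter $y$, and the pairs $(g,t)$ such that $y$ is in the chain of $t$ and $t$ lies in blocks $b-4,\dots,b+4$. The position is *bad* if at least $w/2$ of these pairs belong to $\mathcal M$, or at least one belongs to $\mathcal E$.

Let $\Gamma_b$ be the set of moves $g$ with a pair $(g,t)\in\mathcal M$ such that $f$ is in the chain of $t$ and $t$ lies in blocks $b-2,\dots,b+2$. Put $m=\lfloor w/25\rfloor$. A *ladder* is a sequence of sets $L_1,\dots,L_m$ of at least $w/2$ moves each, such that:

- every move in $L_j$ precedes every move in $L_{j+1}$, and
- either $L_j\subseteq\Gamma_{5j}$ for all $j$, or $L_j\subseteq\Gamma_{-5j}$ for all $j$.

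**Lemma A.5.** There is a word with the following properties.

1. In each block, at least $w/2$ positions are neither bad nor repeated.
2. No relevant term with more than $k$ letters both lies in five consecutive blocks and has all its plain letters in the word.
3. There is no ladder.

*Proof.* Choose the letters independently and uniformly. For large $n$ we have $9w/n\le1/K$. Hence $a$ given distinct letters all occur in nine given blocks with probability at most $K^{-a}$.

*Bad positions.* For a fixed position, the expected number of pairs in the definition is at most $2k\Lambda/n$ for $\mathcal M$, and at most $2k\Lambda/(nK)$ for $\mathcal E$. By Markov's inequality, the position is bad with probability at most $n^{-2\eta+o(1)}$. Let $B_b$ be the event that block $b$ has more than $w/4$ bad positions. It also has probability at most $n^{-2\eta+o(1)}$, and it depends on nine blocks.

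*Long terms.* Consider a shape with more than $k$ letters, with $a$ plain chain slots and $r$ plain loose slots. Then $a+r\ge k$. By Lemma A.2(1), a list has at most $(\beta K)^a\beta^r$ relevant terms of this shape. For each such term and each placement of its plain letters that would violate property 2, introduce the event that the letters occur there. Each of these *placement events* depends on at most $2k$ positions. Since there are $O(n^4)$ lists, their total probability is at most
$$O(n^4w)\max_{a+r\ge k}\Big(\frac{5\beta Kw}{n}\Big)^{a}\Big(\frac{\beta w^2}{n}\Big)^{r}\le\frac1n .$$

Apply the local lemma with $x_i=n^{-\eta}$ for each $B_b$, and with $x_i$ twice the probability for each placement event. Every event has at most $18k$ neighbours among the $B_b$, so every product over neighbours is at least $1/2$. Thus none of these events occurs with probability at least
$$(1-n^{-\eta})^w(1-2/n)=e^{-o(w)}.\tag{1}$$

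*Repetitions.* Given the earlier letters, a position is repeated with probability at most $n^{-2\eta}$. Some block has more than $w/4$ repeated positions with probability at most $w2^wn^{-\eta w/2}=e^{-\Omega(w)}$.

*Ladders.* The sets $\Gamma_5,\Gamma_{10},\dots,\Gamma_{5m}$ are independent and identically distributed, with expected size at most $\Lambda/K=o(w^2)$. Number the instructions from 1, and put $\Phi(g)=\sum_{g'\le g}\Pr[g'\in\Gamma_5]$. Let $g_0=0$, and let $g_j$ be the $\lceil w/2\rceil$-th element of $\Gamma_{5j}$ after $g_{j-1}$, if there is one. A ladder in this direction implies that $g_m$ exists.

Call step $j$ *short* if $g_j$ exists and $\Phi(g_j)\le\Phi(g_{j-1})+w/32$. Given the earlier steps, the expected number of elements of $\Gamma_{5j}$ in that range is at most $w/32$. So the step is short with probability at most $1/16$. Since $\Phi=o(w^2)$, the existence of $g_m$ requires at least $m/2$ short steps. This has probability at most $2^m16^{-m/2}=2^{-m}$. The other direction is symmetric.

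The failure probabilities for repetitions and ladders are $e^{-\Omega(w)}$. Their sum is smaller than (1), so the word exists. ∎

Delete the bad and repeated positions from this word, and put $f$ at the start of block 0. The remaining letters form a simple accepting cycle. Let $G$ be this cycle, with all other states isolated.

### A.5 Execution on the cycle

Let $x$ be a state of the cycle in block $b$. A marked term is *local at $x$* if the following hold, with distances between blocks taken modulo $w$.

- All its letters are on the cycle.
- Its plain chain letters are within distance 2 of $b$.
- If $f$ is in its chain, then $b$ is within distance $\lfloor w/4\rfloor$ of block 0.
- Its chain follows the cycle, read from block $b-\lfloor w/3\rfloor$, with $*$ placed just before the position of $x$.

Such a term is suitable for $x$.

A *trail* from $y$ to $x$ consists of moves $g_1<\dots<g_\ell$ and states $y=x_0,x_1,\dots,x_\ell=x$. Consecutive states must be adjacent on the cycle, in either direction. Each $g_i$ must offer at $(x_i,c)$ a term that is local at $x_i$ and has $y$ in its chain.

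**Lemma A.6.** A trail from a plain state ends within distance 1 of that state's block. A trail from $f$ ends at distance less than $\lfloor w/4\rfloor$ from block 0.

*Proof.* By locality, a trail from a plain state $y$ in block $b$ stays within distance 2 of $b$. To reach distance 2 it must visit all plain states of block $b+1$ or of block $b-1$. These visits give at least $w/2$ pairs in $\mathcal M$ whose terms have $y$ in the chain and lie in blocks $b-3,\dots,b+3$. The position of $y$ would be bad.

A trail from $f$ stays within distance $\lfloor w/4\rfloor$ of block 0. Suppose it reaches that distance, say in the positive direction. Between its first arrivals in blocks $5j$ and $5j+1$, it visits all plain states of block $5j$. The moves of these visits belong to $\Gamma_{5j}$. For $j=1,\dots,m$ they form a ladder, which is impossible. ∎

**Lemma A.7.** Let $x\in g(G)$ be on the cycle. Then $g$ offers at $(x,c)$ a term local at $x$ in which every chain letter has a trail to $x$ using no move later than $g$.

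*Proof.* We use induction on $g$. For a constant, take $(*,\emptyset)$.

For a union or intersection, take the term of one or both arguments. Arrange all their chain letters in cycle order around $*$, and keep the other letters loose. This is a local candidate, and its chain letters inherit their trails.

For a move with argument $h$, the appropriate neighbour $y$ of $x$ belongs to $h(G)$. Take the term of $h$ at $y$. Make $y$ a chain letter if it is not one already, and put $*$ at the position of $x$. This is a candidate. It is local at $x$ by Lemma A.6, because the block changes by at most one.

In these cases, deleting letters from the candidate gives a listed term, which is still local. By Lemma A.5(2) it has at most $k$ letters, so it is offered. For a move, extend each trail by $g$ and $x$. A new letter $y$ gets the trail with the single move $g$.

Finally, let $g=\mathrm{Col}(h)$. By normality, $h(G)$ contains a state $y$ of the cycle. Take the term of $h$ at $y$, make $y$ a chain letter, and remove $*$. This candidate yields a listed term.

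If the chain of the listed term were non-empty, it would have at least two letters, one of them plain. All its plain chain letters are within distance 4 of each other, so the position of that letter would be bad. The chain is therefore empty. By Lemma A.5(2), the loose part $D$ has at most $k$ letters, and $g$ offers $(*,D)$. ∎

*Proof of Proposition A.1.* The program accepts $G$. By Lemma A.7, its final Col instruction lists at level $c$ a term with an empty chain and at most $k$ letters. This term does not depend on $\rho$, and it holds with probability at least $2^{-k}$. By Lemma A.3, there is a $\rho$ for which it both holds and is sound. The program accepts $H_\rho$, which has no accepting cycle. ∎

### A.6 Reduction to normal programs

**Theorem (Theorem 3.1).** Let $\varepsilon>0$ and let $|Q|$ be sufficiently large. If $1\le|F|\le|Q|/2$ and $q_0\notin F$, then every positive program that solves $\mathcal U(Q,F)$ has length at least $|Q|^{1-\varepsilon}\min(|F|,\sqrt{|Q|})$.

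*Proof.* We may assume $\varepsilon<1$. Suppose there is a program of smaller length $T_0$. Put $\eta=\varepsilon/4$, $n=|Q\setminus F|-1$ and $K=\min(|F|,\lfloor\sqrt n\rfloor)$. A *flag* is a set that is either empty or contains all states.

First we remove $q_0$. Consider only graphs in which $q_0$ has an edge to every other state and no incoming edge, so that all cycles are reachable. Represent a set $X$ by $X'=X\setminus\{q_0\}$ and a flag $X^0$ indicating whether $q_0\in X$. Union and intersection act componentwise, and the other operations become
$$\begin{aligned}
\mathrm{Pre}(X)&:\ (\mathrm{Pre}(X'),\ \mathrm{Col}(X')),\\
\mathrm{Post}(X)&:\ (\mathrm{Post}(X')\cup X^0,\ \emptyset),\\
\mathrm{Col}(X)&:\ (\mathrm{Col}(X')\cup X^0,\ \mathrm{Col}(X')\cup X^0).
\end{aligned}$$
This gives a program of length $O(T_0)$ whose result is a flag indicating whether a graph on $Q\setminus\{q_0\}$ has an accepting cycle.

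Next we deal with isolated states. For each instruction $h$ and state $x$, define a flag $h_x$:

- For a constant $U$, it indicates whether $x\in U$.
- For a move, it is empty.
- For a union or intersection, it is obtained from the flags of the arguments.
- For Col, it is the result of $h$ itself.

If $h_x$ is non-empty then $x$ belongs to the result of $h$, and the converse holds when $x$ is isolated. Let $S$ be the set of non-isolated states, computed with two moves. We may then replace each $\mathrm{Col}(h)$ by $\mathrm{Col}(h\cap S)\cup\bigcup_xh_x$ without changing its value. Finally, append $\mathrm{Col}(Y\cap S)$, where $Y$ is the result flag.

The program is now normal. Keep all but $K$ accepting states isolated. Their membership in the computed sets no longer affects other states, so they can be removed. We are left with $O(nT_0)\le n^3$ instructions, of which $O(T_0)\le Kn^{1-3\eta}$ are moves or Col. The program accepts exactly the graphs with an accepting cycle. This contradicts Proposition A.1. ∎

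## B Proof of Theorem 4.1

**Lemma B.1.** Uniformly random functions satisfy (H) with probability $1-O(n^{-2})$.

*Proof.* One function takes at most $s$ values on a given set of $2s$ states with probability at most $\binom{16s}{s}16^{-2s}\le4^{-s}$. All $d$ functions do so with probability at most $n^{-4s}$. Sum over the at most $n^{2s}$ sets and over $s$. ∎

**Lemma B.2.** Under (H), Algorithm 1 returns $Q\times\mathit{Acc}$.

*Proof.* Fix a valuation. Suppose first that it has a reachable accepting cycle, which we may take to be simple. If the cycle has length at most $2b$, the valuation enters *Found*. Otherwise, for each $s\le b$, every state of the cycle reaches $2s$ distinct states of the cycle in fewer than $2s$ steps. By (H), the cycle survives every call of Wide. It also survives Fair, so $Z$ stays non-empty.

Now suppose there is no reachable accepting cycle. The valuation does not enter *Found*. While $Z$ is non-empty, take a terminal strongly connected component $C$ of the graph induced by $Z$. Since $Z$ only shrinks, later paths inside $Z$ that start in $C$ stay in $C$.

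If $|C|\le b$, let $s$ be the least power of two with $s\ge|C|$. Within $s<2|C|$ iterations, Wide is called with this $s$. It removes what remains of $C$, because at most $s$ hash values are visible from there.

If $|C|>b$, then Fair is called within $b$ iterations. It also removes $C$, because a non-empty path in $C$ to an accepting state would close to an accepting cycle.

In both cases $C$ disappears within $2|C|$ iterations. Hence $Z$ is empty after $2n$ iterations. ∎

*Proof of Theorem 4.1.* By Lemmas B.1 and B.2, it remains to count instructions. Computing $R$ and *Found* takes $O(nb)$ of them. Paths inside $Z$ are found by iterating $Y\leftarrow Y\cup(Z\cap\mathrm{Pre}(Y))$. So Fair costs $O(n)$, and each set $Y[i,u]$ costs $O(s)$.

For the counting step, fix $i$ and let $P_{u,r}$ be the set of elements that lie in at least $r$ of $Y[i,1],\dots,Y[i,u]$. Then $P_{u,0}=Q$, $P_{0,r}=\emptyset$ for $r>0$, and
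$$P_{u,r}=P_{u-1,r}\cup(P_{u-1,r-1}\cap Y[i,u]).$$
This computes $P_{16s,s+1}$ with $O(s^2)$ unions and intersections.

Wide therefore costs $O(s^2\log n)$, and it is called at most $2n/s$ times for each $s$. Fair is called at most $2n/b$ times. Summing over the powers of two $s\le b$ gives the total
$$O(nb\log n+n^2/b)=O(n^{3/2}\sqrt{\log n}).\qquad∎$$
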